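\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem,xcolor,mdframed}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black]{hyperref}

\newcommand{\nout}[1]{N_{\mathrm{out}}(#1)}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\Ball}{\mathrm{Ball}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newmdenv[linecolor=black!20,backgroundcolor=black!3,linewidth=0.5pt,
  skipabove=6pt,skipbelow=6pt]{softbox}

\title{Exact Search on DiskANN Graphs\\ Built Incrementally with Adaptive Beam Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

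\begin{abstract}
The worst-case guarantees known for DiskANN, including the bounds of Agrawal and Shiragur~\cite{variants} for adaptive beam search (ABS), concern its slow preprocessing. Real indices are built differently: each point is inserted by searching the current graph, pruning the visited nodes and adding reverse edges, and its list is pruned again many times afterwards. We prove a worst-case guarantee for this incremental construction when its searches use the stopping rule of ABS. Let $\alpha>1$ be the pruning parameter. Suppose that $n$ points of an arbitrary metric space are inserted one at a time in random order, that each insertion runs ABS for $k$ neighbors with slack at least $C_\alpha\lceil\log_{k+1}n\rceil$ for a suitable constant $C_\alpha$, and that the degree cap never truncates a pruned list. Then, with probability at least $1-1/n$, ABS with the constant slack $9\alpha/(\alpha-1)$ returns the exact nearest neighbors of every query from every start node. For $\ln n\le k\le n^{1/10}$, a planar example shows that the order of the construction slack is optimal. If start nodes are supplied by an HNSW-style hierarchy, then on data of polynomial spread the construction takes $n\,\mathrm{polylog}\,n$ expected distance computations in fixed doubling dimension, and $n^{1+o(1)}$ in doubling dimension $o(\log n)$. We also show that the guarantee fails if classical beam search with a sublinear list replaces ABS, either in the construction or at query time, or if pruning scans its candidates in random order.
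\end{abstract}

\section{Introduction}\label{sec:intro}

In nearest neighbor search, we index $n$ points so that the $K$ points closest to a query can be found without a full scan. Graph indices such as DiskANN~\cite{diskann}, HNSW~\cite{hnsw} and NSG~\cite{nsg} are the standard tools for large datasets. They store a short list of out-neighbors for each point and answer a query by a best-first traversal. Classical beam search (CBS) ends the traversal by a rule based on a list size $L$. Adaptive beam search (ABS)~\cite{adaptivebeam} ends it once the next node is at least $1+\gamma$ times as far from the query as the $K$-th best node found. We call $\gamma$ the \emph{slack}.

The worst-case analysis of DiskANN began with Indyk and Xu~\cite{indykxu}. They studied its \emph{slow preprocessing}, which prunes each point's list against the entire dataset with a parameter $\alpha>1$, and proved that greedy search on the resulting $\alpha$-reachable graph is a $\frac{\alpha+1}{\alpha-1}$-approximation. Gollapudi et al.~\cite{sortprune} improved the Euclidean bound by using the fact that pruning scans candidates in sorted order. Al-Jazzazi et al.~\cite{adaptivebeam} analyzed ABS on navigable graphs. Agrawal and Shiragur~\cite{variants} combined these results into the bound $\frac{\alpha+1}{\alpha(\gamma+1)-1}$ for ABS on $\alpha$-reachable graphs, so that slack $2/\alpha$ gives exact answers.

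As Agrawal and Shiragur stress, none of this applies to the \emph{fast preprocessing} (Vamana) that is actually used. There are three obstacles. A new point is compared only with the nodes that its own search visits. An old point learns about a new one only through a reverse edge. Finally, lists are pruned over and over, so the neighbor that justified discarding an edge may be discarded in turn. These obstacles are real: Indyk and Xu found planar datasets on which, experimentally, the fast construction needs linear query time to reach reasonable recall. This leaves two questions.

\begin{softbox}
\textbf{Q1.} Can the choice of stopping rule give the incremental construction, with its usual random order and sorted pruning, a guarantee for every dataset and every query?
\end{softbox}
\begin{softbox}
\textbf{Q2.} How much search per insertion does such a guarantee require?
\end{softbox}

\paragraph{Our results.}
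We study the one-pass incremental form of Vamana~\cite{diskann,freshdiskann} with ABS as its search procedure (Algorithm~\ref{alg:build}). Insertions run ABS for $k$ neighbors with slack $\gamma$, and queries run it for $K$ neighbors with slack $\gamma'$. Throughout,
\[
c=\frac{\alpha}{\alpha-1}.
\]
Our first theorem answers Q1. It assumes nothing about the dimension or the distribution of the data or the queries.

\begin{theorem}\label{thm:exact}
Let $V$ be a set of $n\ge2$ points in any metric space, let $\alpha>1$ and $k\ge1$, and let
\[
\gamma\;\ge\;60\,c^2\left\lceil\frac{4\ln n}{\ln(k+1)}\right\rceil .
\]
Run Algorithm~\ref{alg:build}, which inserts the points in random order and does not truncate pruned lists, with any start nodes and any re-pruning schedule. With probability at least $1-1/n$ over the order, the following holds after every insertion. For every query, every $K$ up to the number of inserted points and every start node, ABS with slack $\gamma'\ge9c$ returns the exact $K$ nearest inserted points.
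\end{theorem}

Only the construction slack grows with $n$. Our second theorem shows that it is affordable when each search starts close to its target. For this purpose we keep a frozen copy of the graph whenever its size is a power of two, and descend through these copies as HNSW descends through its layers. We call this the \emph{layered start} (Section~\ref{sec:cost}).

\begin{theorem}\label{thm:cost}
Fix $\alpha>1$. Let $V$ have spread $\Delta$ and doubling dimension at most an integer $\lambda\ge1$, and put $\Lambda=\log_2\Delta+2$. Run Algorithm~\ref{alg:build} with the layered start, $k=2^\lambda$ and the least $\gamma$ allowed by Theorem~\ref{thm:exact}, and re-prune a list whenever it exceeds $R=\lceil(8\alpha)^\lambda\Lambda\rceil$ entries. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item no pruned list has more than $R$ entries, so a degree cap of $R$ changes nothing;
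\item the construction takes $n\,(2+\frac{\log n}{\lambda})^{O(\lambda)}\Lambda^3$ distance computations in expectation;
\item if the last point of the random order is withheld and used as a query, then the layered start and ABS with slack $9c$ take $2^{O(\lambda)}\Lambda^2(K+\log n)$ distance computations in expectation.
\end{enumerate}
\end{theorem}

For polynomial spread, the bound in (ii) is $n\,\mathrm{polylog}\,n$ when $\lambda$ is fixed and $n^{1+o(1)}$ when $\lambda=o(\log n)$. Part (iii) bounds the mean cost of exact search for queries distributed like the data.

Our third theorem completes the answer to Q2. If insertions search much less than Theorem~\ref{thm:exact} asks, no constant query slack can repair the damage.

\begin{theorem}\label{thm:lower}
Let $\alpha>1$, $C\ge1$ and $\gamma'\ge0$. Consider Algorithm~\ref{alg:build} with every search started at the entry point $s$ and with re-pruning after every reverse edge. Suppose that insertions use either
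\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item ABS for $k$ neighbors with slack $\gamma>0$, where $n\ge3$ and $\lceil\gamma\rceil+3\le\ln n/\ln(20k\ln n)$, or
\item CBS with list size $L\le n/80$.
\end{enumerate}
Then there are $n$ points in the Euclidean plane, an entry point $s$ among them and a query such that, with probability at least $9/10$, ABS from $s$ with $K=1$ and slack $\gamma'$ does not return a $C$-approximate nearest neighbor.
\end{theorem}

Thus, for fixed $\alpha$ and $\ln n\le k\le n^{1/10}$, the construction slack needed for the guarantee of Theorem~\ref{thm:exact} is $\Theta(\log n/\log k)$. For smaller $k$ the bounds differ by a factor $O(\log\log n)$.

Why does ABS succeed here? It needs much less than $\alpha$-reachability. It is enough that any two nodes are joined by a path that stays within a constant multiple of their distance, even if the path first moves away from its target. We show that the incremental construction maintains this weaker property. Because the order is random, every point has, at every relevant scale, a nearby point that arrived while its surroundings were still sparse. ABS sets its radius by the local distances, so the search for that point reached far. Because pruning is sorted, an edge found by such a search can only be replaced by shorter ones, and the discarded neighbors form a trail of small steps back to its original head.

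\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A guarantee for incremental graphs.} Random-order Vamana with ABS insertions and no truncation supports exact search in every metric, for every $\alpha>1$ and any number of re-prunings (Section~\ref{sec:theory}).
\item \textbf{Tightness.} The construction slack is optimal in the range above, and the query slack is optimal up to a constant factor as $\alpha\to1$. Neither ABS nor sorting can be dropped (Section~\ref{sec:tight} and Appendix~\ref{app:lower}).
\item \textbf{Cost.} With the layered start, construction is near-linear and the mean cost of a withheld query is polylogarithmic per returned neighbor, in fixed doubling dimension and at polynomial spread (Section~\ref{sec:cost}).
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Graph-based search and its theory.}
The guarantees of~\cite{indykxu,sortprune,adaptivebeam,variants} require that every node has an edge that leads closer to every other node. Recent work designs new graphs with provable search, size or construction bounds, using nets and greedy permutations in doubling metrics~\cite{lutao,road,nospread} or other techniques in general metrics~\cite{conway,chenzhang}. Our aim is to analyze the existing incremental procedure, and we do not claim better running times than these constructions. Zhang et al.~\cite{prune} bound the reachability that remains after an $\alpha$-reachable graph is pruned once more. Our invariant loses nothing as prunings accumulate. Li et al.~\cite{spanrecall} use stretch bounds on a given graph to recover exact neighbors. A stopping rule of the ABS type is used in the NGT library~\cite{ngt}, also during construction, so the idea of building a graph with it is not new.

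\paragraph{Spanners and randomized incremental constructions.}
Our invariant is known as the weak spanner property~\cite{weak}. The induction on distance that we use to establish it follows the analysis of spanners from well-separated pairs~\cite{callahan}. Ordered theta graphs~\cite{ordered} showed that linking each point to suitable earlier points gives an undirected spanner. The closest earlier algorithms are those of Clarkson~\cite{clarkson}, who inserts points in random order, works with all points within a constant multiple of the nearest neighbor distance, and bounds their expected number by packing. Lemma~\ref{lem:count} is a version of that bound. Searching through nested random samples is due to earlier work as well~\cite{clarkson,karger,hnsw}. The new ingredients here are Lemmas~\ref{lem:trail} and~\ref{lem:landmark}, and the induction in which the graph is good enough to carry out its own construction.

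\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n$ points in a metric space with distance $D$, and let $\Ball(x,r)=\{y\in V:D(x,y)\le r\}$. For $P\subseteq V$, let $r_k(x,P)$ be the $k$-th smallest distance from $x$ to a point of $P$, or $\infty$ if $|P|<k$. Graphs are directed, and $\nout{u}$ is the list of out-neighbors of $u$. Ties are broken arbitrarily, and a search is \emph{exact} if no omitted node is strictly closer to the query than a returned one.

The \emph{spread} $\Delta$ is the ratio of the largest to the smallest nonzero distance in $V$. The \emph{doubling dimension} is at most $\lambda$ if every ball in $V$ is covered by $2^\lambda$ balls of half the radius. The \emph{expansion rate}~\cite{karger} is
\[
\kappa=\max_{v\in V,\;r>0}\frac{|\Ball(v,2r)|}{|\Ball(v,r)|}\;\le\;n .
\]

\textbf{Beam search.} A search for $q$ begins with its start node \emph{discovered}. At each step, let $x$ be the closest discovered node that is not yet expanded. If there is no such node, or if the termination condition holds, the search returns the $k$ closest discovered nodes. Otherwise it \emph{expands} $x$, which discovers all of $\nout{x}$. ABS with parameters $(k,\gamma)$ terminates when $k$ discovered nodes $v\ne x$ satisfy $(1+\gamma)D(v,q)\le D(x,q)$. CBS with list size $L$ uses the same condition with $(L,0)$ in place of $(k,\gamma)$. The start node is always expanded.

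\textbf{Pruning.} $\Prune(u,S)$ is DiskANN's RobustPrune without truncation. It scans $S$ in order of increasing distance from $u$ and keeps $y$ unless some point $t$ that it has already kept \emph{occludes} $y$, meaning $\alpha D(t,y)\le D(u,y)$. For every discarded $y$ there is therefore a kept $t$ with
\begin{equation}\label{eq:prune}
D(u,t)\le D(u,y)\qquad\text{and}\qquad D(t,y)\le D(u,y)/\alpha .
\end{equation}

\begin{algorithm}[ht]
\caption{Incremental Vamana~\cite{diskann,freshdiskann}, with ABS in place of CBS}\label{alg:build}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Points $V$, any entry point $s\in V$, parameters $\alpha>1$, $k$ and $\gamma$.
\STATE Let $p_1=s$, and let $p_2,\dots,p_n$ be the other points in uniformly random order.
\STATE Begin with the single node $p_1$ and no edges.
\FOR{$i=2,\dots,n$}
\STATE Run ABS for $p_i$ with parameters $(k,\gamma)$ from some inserted node. Let $E_i$ be the set of expanded nodes.
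\STATE $\nout{p_i}\gets\Prune(p_i,E_i)$.
\FOR{$t\in\nout{p_i}$}
\STATE Add $p_i$ to $\nout{t}$.
\STATE If the re-pruning schedule says so, set $\nout{t}\gets\Prune(t,\nout{t})$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Vamana starts every search at $s$ and re-prunes a list when it exceeds the degree bound. We write $P_i=\{p_1,\dots,p_i\}$ and let $G_i$ be the graph after $p_i$ is inserted.

\begin{definition}[Weak spanner, see~\cite{weak}]\label{def:weak}
A graph is a \emph{weak $\beta$-spanner} if for all nodes $u,v$ there is a path from $u$ to $v$ whose nodes all lie within distance $\beta D(u,v)$ of $u$.
\end{definition}

\section{Theoretical guarantees of the incremental construction}\label{sec:theory}

Set $\beta=9c/2$. We show that, with high probability, every $G_i$ is a weak $\beta$-spanner. The next three subsections treat the search, the pruning and the insertion order separately. Section~\ref{sec:assemble} combines them, and Section~\ref{sec:tight} shows that the hypotheses are needed.

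\subsection{ABS on a weak spanner}

Part (a) of the next lemma is the argument of~\cite{adaptivebeam}, applied to the paths of Definition~\ref{def:weak}.

\begin{lemma}\label{lem:search}
Run ABS for $q$ with parameters $(k,\gamma)$ from a node $s_0$ of a weak $\beta$-spanner on $P$, where $\gamma\ge2\beta$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item The search is exact. Moreover, if $\Gamma\ge1$ and $\gamma\ge\beta(1+\Gamma)$, it expands every $w\in P$ with $D(w,q)<\Gamma\,r_k(q,P)$.
\item Every expanded node is within $(1+\gamma)\max\{D(s_0,q),r_k(q,P)\}$ of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The graph is strongly connected. So if the search runs out of nodes, it has expanded all of $P$, and we are done. Otherwise the termination condition holds. Let $\rho\ge r_k(q,P)$ be the $k$-th smallest distance from $q$ to a discovered node. By the termination condition, every discovered node at distance less than $(1+\gamma)\rho$ has been expanded.

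Let $D(w,q)<\Gamma\rho$, and let $b$ be the closest discovered node, so that $D(b,q)\le\rho$. Every node $z$ on the weak spanner path from $b$ to $w$ satisfies
\[
D(z,q)\;\le\;D(b,q)+\beta D(b,w)\;<\;\rho+\beta(1+\Gamma)\rho\;\le\;(1+\gamma)\rho .
\]
By induction along the path, each of its nodes is discovered and hence expanded. This proves the second claim. For $\Gamma=1$ it shows that every node closer than $\rho$ is discovered, which is exactness.

(b) Let $\rho'$ be the maximum in the statement, which we may assume finite. Suppose that at some step the closest unexpanded node $x$ has $D(x,q)>(1+\gamma)\rho'$. The weak spanner paths from $s_0$ to the $k$ nearest nodes stay within $(1+2\beta)\rho'\le(1+\gamma)\rho'$ of $q$. Every discovered node in that range has been expanded, so these $k$ nodes have been discovered. They satisfy the termination condition, and $x$ is not expanded.
\end{proof}

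\subsection{Repeated pruning}

We say that $y$ is \emph{offered} to $x$ if $y$ is among the expanded nodes when $x$ is inserted, or if $y$ is added to $\nout{x}$ as a reverse edge.

\begin{lemma}\label{lem:trail}
Suppose that $y$ is offered to $x$ during one of the first $i$ insertions. Then there are points $y=z_0,z_1,\dots,z_m$ of $P_i$, with $m\ge0$, such that $(x,z_m)$ is an edge of $G_i$ and
\[
D(x,z_j)\le D(x,y)\quad(0\le j\le m),\qquad D(z_{j+1},z_j)\le D(x,y)/\alpha\quad(0\le j<m).
\]
\end{lemma}

\begin{proof}
Begin with $z_0=y$. Whenever a pruning at $x$ discards the current last point $z_j$, let $z_{j+1}$ be the kept point given by~\eqref{eq:prune}. Then $D(x,z_{j+1})\le D(x,z_j)\le D(x,y)$ and $D(z_{j+1},z_j)\le D(x,z_j)/\alpha$.
\end{proof}

The surviving neighbor $z_m$ can be farther from $y$ than $x$ is, and consecutive points $z_j$ need not be adjacent. What matters is that neither bound depends on $m$.

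\subsection{The random order}

Fix an integer $M\ge1$.

\begin{definition}\label{def:landmark}
A point $p_j$ is a \emph{landmark for $v$ at scale $d>0$} if it is inserted no later than $v$ and
\[
D(p_j,v)\le\frac{d}{4c},\qquad r_k(p_j,P_{j-1})>\frac{d}{8cM}.
\]
The order is \emph{good} if, for all distinct $u,v\in V$, the point $v$ has a landmark at scale $D(u,v)$.
\end{definition}

\begin{lemma}\label{lem:landmark}
If $kM\kappa^{-1/M}\ge3\ln n$, the order is good with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix $v$ and $d$. Put $\omega=d/(8cM)$ and $B_j=\Ball(v,(M+j)\omega)$ for $0\le j\le M$. The radius of $B_M$ is $d/(4c)$, twice that of $B_0$. If $s\in B_M$, then $s$ is a landmark. Otherwise the points of $B_M$ arrive in uniformly random order.

For $0\le j<M$, let $F_j$ be the event that at least $k$ points of $B_{j+1}$ arrive before the first point of $B_j$. Suppose that $F_j$ fails, and let $y$ be the first point of $B_j$. It arrives no later than $v$, because $v\in B_j$. Also $\Ball(y,\omega)\subseteq B_{j+1}$, so fewer than $k$ earlier points lie within $\omega$ of $y$. Hence $y$ is a landmark.

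Let $\rho_j=|B_j|/|B_{j+1}|$. The event $F_j$ requires the first $k$ points of $B_{j+1}$ to avoid $B_j$, so $\Pr[F_j]\le(1-\rho_j)^k$. It is determined by the set of positions that $B_j$ occupies within the order of $B_{j+1}$. This set is independent of the internal order of $B_j$, which determines $F_0,\dots,F_{j-1}$. The events $F_j$ are therefore mutually independent. Since $\prod_j\rho_j=|B_0|/|B_M|\ge1/\kappa$, the inequality of arithmetic and geometric means gives
\[
\Pr[\text{no landmark}]\;\le\;\exp\Bigl(-k\sum_{j=0}^{M-1}\rho_j\Bigr)\;\le\;\exp\bigl(-kM\kappa^{-1/M}\bigr)\;\le\;n^{-3}.
\]
A union bound over the ordered pairs finishes the proof.
\end{proof}

\subsection{Assembling the bound}\label{sec:assemble}

\begin{proposition}\label{prop:spanner}
If the order is good and $\gamma\ge60c^2M$, then every $G_i$ is a weak $\beta$-spanner.
\end{proposition}

\begin{proof}
We use induction on $i$, the case $i=1$ being trivial. Put $\Gamma=12cM$. Then $\beta(1+\Gamma)\le\frac92c\cdot13cM\le\gamma$. Since $G_1,\dots,G_{i-1}$ are weak $\beta$-spanners, Lemma~\ref{lem:search}(a) gives
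\begin{equation}\label{eq:seen}
E_j\supseteq\{w\in P_{j-1}:D(w,p_j)<\Gamma\,r_k(p_j,P_{j-1})\}\qquad(2\le j\le i).
\end{equation}

We construct the path between distinct $u,v\in P_i$ by a second induction, on $d=D(u,v)$. Let $x$ and $y$ be landmarks at scale $d$ for $u$ and $v$, respectively. They belong to $P_i$, and they are distinct because $d/(4c)<d/2$. Write $\ell=D(x,y)$ and $\mu=1-\frac1{2c}$. Using $1/\alpha=1-1/c$, we get
\begin{equation}\label{eq:ell}
\ell\le\Bigl(1+\frac1{2c}\Bigr)d,\qquad \frac{\ell}{\alpha}\le\mu d,\qquad\frac{d}{4c}\le\mu d .
\end{equation}
In particular $\ell\le\frac32d=\Gamma\cdot\frac{d}{8cM}$. By~\eqref{eq:seen} and Definition~\ref{def:landmark}, the earlier landmark was expanded when the later one was inserted. There are two cases.

\emph{Case A: $x$ is inserted after $y$.} Then $y$ was offered to $x$. Set $t=x$.

\emph{Case B: $y$ is inserted after $x$.} By~\eqref{eq:prune}, the initial list of $y$ contained a point $t$, possibly $x$ itself, with $D(y,t)\le\ell$ and $D(t,x)\le\ell/\alpha$. The reverse edge offered $y$ to $t$.

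In both cases $y$ was offered to a point $t$ with $D(t,y)\le\ell$ and $D(x,t)\le\ell/\alpha$. Apply Lemma~\ref{lem:trail} to this offer, and consider the sequence
\[
u,\;x,\;t,\;z_m,\;z_{m-1},\;\dots,\;z_0=y,\;v .
\]
The pair $(t,z_m)$ is an edge of $G_i$. By~\eqref{eq:ell}, every other consecutive pair is at distance at most $\mu d<d$. Every point of the sequence is within
\[
\frac d{4c}+\frac\ell\alpha+\ell\;\le\;\Bigl(2+\frac1{4c}\Bigr)d\;\le\;\frac94\,d
\]
of $u$. By the second induction, each of these other pairs either consists of equal points or is joined by a path that stays within $\beta\mu d$ of its first point. Concatenating gives a walk from $u$ to $v$ that stays within
\[
\tfrac94\,d+\beta\mu d=\beta d
\]
of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $M=\lceil4\ln n/\ln(k+1)\rceil$. Then $\kappa^{1/M}\le n^{1/M}\le(2k)^{1/4}$. Also $M\ge4\ln n/\sqrt k$, because $\ln(1+k)\le\sqrt k$. Hence $kM\kappa^{-1/M}\ge4\cdot2^{-1/4}\ln n\ge3\ln n$. By Lemma~\ref{lem:landmark} and Proposition~\ref{prop:spanner}, with probability at least $1-1/n$ every $G_i$ is a weak $\beta$-spanner. Lemma~\ref{lem:search}(a) then applies to every query, since $\gamma'\ge9c=2\beta$.
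\end{proof}

The proof gives two further facts. First, taking $M=1$ shows that the constant construction slack $60c^2$ suffices when $k\ge3\kappa\ln n$. Second, Lemma~\ref{lem:trail} remains true if lists are enlarged by arbitrary inserted points and pruned again at arbitrary times. So the guarantee survives any number of later refinement passes with the same $\alpha$.

\subsection{Tightness}\label{sec:tight}

Theorem~\ref{thm:lower}, which concerns the construction slack, is proved in Appendix~\ref{app:lower}. Here we treat the query algorithm, the query slack and the pruning order. The examples use $K=1$. The first two use Algorithm~\ref{alg:build} with parameters as in Theorem~\ref{thm:exact}, and we work on the event that the order is good.

\paragraph{Queries need ABS.}
\emph{For every $C$ there is a planar instance on which, if all searches start at $s$, then with probability $1-O(k/n)$ CBS with any $L\le n/2$ fails to return a $C$-approximation.} The example is in the spirit of the hard instances of~\cite{indykxu}.

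Let $U$ consist of $\lfloor n/2\rfloor$ points, including $s$, within $\eta$ of $(0,0)$. Let $z=(1,Z)$, and let the remaining points $W$ lie within $\eta$ of $(1,0)$. The query is $q=(0,Z)$. Choose $Z$ large in terms of $\alpha$, $\gamma$ and $C$, and then choose $\eta$ small. Then $z$ is closer to all of $W$ than to any point of $U$, and the reverse holds for $q$.

With probability $1-O(k/n)$, at least $k$ points precede $z$, including one from $W$. The search for $z$ then expands its nearest earlier point $w\in W$, which occludes all other candidates. By Lemma~\ref{lem:search}(b), no later insertion expands $z$. So only $w$ can have an edge to $z$. By the weak spanner property, $U$ induces a strongly connected graph. Hence CBS for $q$ discovers all of $U$ before a node of $W$ can become the closest unexpanded node, and it stops at that point at the latest. It returns a point at distance at least $Z-\eta$, whereas $D(q,z)=1$.

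\paragraph{The query slack must be $\Omega(c)$ as $\alpha\to1$.}
\emph{If $0\le\gamma'\le c/13-2$, there are metrics on which, with probability $1-o(1)$ as $n\to\infty$, ABS with slack $\gamma'$ from some start node fails to find a query that is itself a data point.}

Let $N=\lfloor2c/5\rfloor$. On points $w_0,\dots,w_N$ define
\[
D(w_i,w_j)=\begin{cases}|i-j|&\text{if $i-j$ is even},\\ |i-j|+4-2\max(i,j)/N&\text{if $i-j$ is odd}.\end{cases}
\]
This is a metric. Indeed, the extra term is positive, and a detour through $w_l$ can reduce it only if $l>\max(i,j)$. Such a detour adds $2(l-\max(i,j))$ to the first term and saves only a $1/N$ fraction of that amount. Take $\lfloor n/(N+1)\rfloor$ copies, and set all remaining distances to $N+4$. With probability $1-o(1)$, some copy arrives in the order $w_N,\dots,w_0$.

In that copy, for $j\le N-2$, the nearest earlier point of $w_j$ is $w_{j+2}$, which is expanded and kept. It occludes $y$ exactly when $D(w_j,y)-D(w_{j+2},y)\ge D(w_j,y)/c$. For $y=w_{j+1}$ the left side is $2/N$ and the right side is at most $5/c$. For $y=w_i$ with $i>j+2$ the left side is $2$ and the right side is at most $(N+4)/c$. So $w_{j+2}$ occludes all other earlier points of the copy, and the only edges in the copy that change parity join $w_{N-1}$ and $w_N$. A search for $w_1$ from $w_0$ expands only nodes at distance less than $5(1+\gamma')\le N-2$. This excludes $w_{N-1}$, $w_N$ and all points outside the copy, so $w_1$ is never discovered.

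\paragraph{Pruning must be sorted.}
Agrawal and Shiragur~\cite{variants} observe lower recall when candidates are pruned in a shuffled order. Under slow preprocessing, the shuffled graph is still $\alpha$-reachable. Under the incremental construction the difference is qualitative. \emph{Suppose that every pruning scans its candidates in a fresh random order and that lists are re-pruned after every reverse edge. Then, for every fixed $\alpha$ and $\gamma'$, there are datasets on the line on which, with probability $1-o(1)$, ABS with slack $\gamma'$ is inexact from some start node, even if every $E_i$ is all of $P_{i-1}$.}

Take $x=0$ and $z_j=(1+1/\alpha)^j$ for $0\le j\le N$, where $z_N\ge2+\gamma'$. Use $\Theta(n)$ far-apart translates of this set. Consider the event that a copy arrives in the order $x,z_0,\dots,z_N$, that each $z_j$ on insertion scans $x$ before the other points of the copy, and that $x$ then scans $z_j$ before $z_{j-1}$ for $j\ge1$. These events are independent across the copies that do not contain $s$, and their probability is bounded below independently of $n$. So one of them occurs with probability $1-o(1)$. In that copy each $z_j$ is offered to $x$ and evicts $z_{j-1}$, because $\alpha D(z_j,z_{j-1})=D(x,z_{j-1})$. In the end $z_N$ is the only out-neighbor of $x$ in the copy. A search for $z_0$ from $x$ stops after one expansion and returns $x$.

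\section{The cost of construction and search}\label{sec:cost}

This section proves Theorem~\ref{thm:cost}. We use two standard facts. First, for $a\ge1$, a ball of radius $2ar$ can be partitioned into at most $(8a)^\lambda$ \emph{cells} of diameter at most $r$, by halving its radius $\lceil\log_24a\rceil$ times. Second, the nonzero distances in $V$ are covered by at most $\Lambda$ intervals of the form $(r,2r]$.

\subsection{The layered start}

Keep frozen copies of $G_1,G_2,G_4,\dots$, which have fewer than $2n$ nodes in total. To choose a start node for a search for $q$ in $G_j$, let $m$ be the largest power of two with $m\le j$. Set $b_1=s$. For $m'=2,4,\dots,m$, let $b_{m'}$ be the result of ABS for $q$ in $G_{m'}$ with parameters $(1,9c)$, started at $b_{m'/2}$. The start node is $b_m$. If the order is good, each $b_{m'}$ is a nearest neighbor of $q$ in $P_{m'}$.

\subsection{Counting expansions}

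\begin{lemma}[cf.~\cite{clarkson}]\label{lem:count}
For $1\le m\le j<i\le n$, $a\ge1$ and $k\ge1$,
\[
\mathbb{E}\,\bigl|P_j\cap\Ball\bigl(p_i,\,a\,r_k(p_i,P_m)\bigr)\bigr|\;\le\;\frac{j+1}{m}\,k\,(8a)^\lambda\Lambda .
\]
\end{lemma}

\begin{proof}
If $m<k$, the right side exceeds $j$. Otherwise condition on the set $S=P_j\cup\{p_i\}$. For each $y\in S$ and each interval $(r,2r]$, fix a partition of $\Ball(y,2ar)$ into cells of diameter at most $r$. Suppose that $y$ is counted and that $r_k(p_i,P_m)\in(r,2r]$. Then $p_i$ lies in one of these cells, say $Z$, and $Z$ contains fewer than $k$ points of $P_m$. So $Z$ contains at most $k$ of the $m$ points $p_2,\dots,p_m,p_i$, and $p_i$ is one of them. These $m$ points are exchangeable, so for a fixed $Z$ this has probability at most $k/m$. Now sum over the $j+1$ choices of $y$, the intervals and the cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
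(i) Two points kept by $\Prune(u,\cdot)$ whose distances from $u$ lie in $(r,2r]$ are more than $r/\alpha$ apart. The ball $\Ball(u,2r)$ splits into at most $(8\alpha)^\lambda$ cells of diameter at most $r/\alpha$. So at most $(8\alpha)^\lambda\Lambda$ points are kept.

(ii) Consider the insertion of $p_i$, and let $m$ be the largest power of two below $i$. Suppose that the order is good. By Lemma~\ref{lem:search}(b), the search in $G_{m'}$ expands only points of $P_{m'}$ within $(1+9c)\,r_1(p_i,P_{m'/2})$ of $p_i$. The search in $G_{i-1}$ expands only points within $(1+\gamma)\,r_k(p_i,P_m)$ of $p_i$. If the order is not good, these searches expand at most $3n$ nodes in total, and this has probability at most $1/n$. By Lemma~\ref{lem:count}, the expected number of expansions is
\begin{equation}\label{eq:exp}
O\Bigl(\Lambda\,(8+72c)^\lambda\log n+\Lambda\,k\,(8+8\gamma)^\lambda\Bigr).
\end{equation}
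Each expanded node accounts for $O(R)$ distance computations in the search and in $\Prune(p_i,E_i)$. The reverse edges cause at most $R$ prunings, each of cost $O(R^2)$. Finally $k=2^\lambda$, $\gamma=O(1+\frac{\log n}\lambda)$, $R=2^{O(\lambda)}\Lambda$ and $\log n\le(1+\frac{\log n}\lambda)^\lambda$. Summing over $i$ gives the bound.

(iii) Apply the same argument to the query $p_n$ in $G_{n-1}$. This gives~\eqref{eq:exp} with $(K,9c)$ in place of $(k,\gamma)$, and each expansion costs $O(R)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When points arrive in random order and pruned lists are not truncated, using ABS with sufficient slack during insertion gives DiskANN's incremental construction a worst-case guarantee. With high probability the graph is a weak spanner, and ABS with constant slack is exact on it in every metric. The proof uses three features together. Sorting keeps replaced edges from growing, $\alpha>1$ makes the gaps that pruning leaves strictly smaller, and the slack lets the search follow the resulting detours.

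\paragraph{Limitations.}
Our constants are far larger than the slacks used in practice, and we report no experiments. The theorems cover sequential insertion into an initially empty graph. They do not cover concurrent insertions, a first pass with $\alpha=1$, a random initial graph, or a degree cap that truncates pruned lists. Theorem~\ref{thm:exact} allows a single fixed start node, but our cost bounds use the layered start. The query cost is a mean over a withheld point, and individual queries can be expensive. The planar instance of Theorem~\ref{thm:lower} has exponential spread.

\paragraph{Future work.}
It remains to close the $\log\log n$ gap for small $k$ and to determine the cost of the construction from a single start node. Deletions are also open: removing the intermediate points of Lemma~\ref{lem:trail} breaks our argument, and we do not know which local repair rules preserve the weak spanner property under sorted re-pruning.

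\appendix
\section{The planar instance of Theorem~\ref{thm:lower}}\label{app:lower}

The instance has two arms whose tips nearly touch. The density falls steeply toward the tips, so in a random order each arm grows in small steps, and no insertion near a tip looks far enough to notice the other arm. We first prove (a). Let $m=\lceil\gamma\rceil+3$ and $g=20km$. The hypothesis gives $m\le\ln n$, and hence $n\ge g^m$.

\paragraph{The points.}
Let $s=(0,-1)$, $h=1/(2\alpha)$ and $H=\sqrt2\,h$. The left arm is the ray of points $(-\tau,-\tau)$ and the right arm is the ray of points $(\tau,-\tau)$, for $\tau>0$. Choose $\sigma\in(0,h)$ with
\[
(1+\gamma')\sqrt2\,\sigma<H\qquad\text{and}\qquad\frac{1-\sigma}{\sqrt2\,\sigma}>C .
\]
Place clusters $X_1,\dots,X_m$ on the left arm at equally spaced parameters from $h$ down to $\sigma^2$. Place $Y_1,\dots,Y_m$ on the right arm at equally spaced parameters from $h$ down to $\sigma$. The query is $q=(\sigma^2,-\sigma^2)$.

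For $j\ge2$ let $|X_j|=|Y_j|=g^{m-j}$, so the \emph{tips} $X_m$ and $Y_m$ are single points. Divide the remaining points as evenly as possible between the \emph{bases} $X_1$ and $Y_1$. The points of a cluster at parameter $\tau$ have parameters $\tau+\eta Q^{-i}$, $i=1,2,\dots$, where $Q=3c$. We call $\eta Q^{-i}$ the \emph{offset} of the point. Within a cluster, one point is \emph{lower} than another if its offset is smaller.

The following strict inequalities hold at $\eta=0$. We choose $\eta>0$ last, small enough to preserve them and the finitely many other strict comparisons below.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item Seen from $s$, each base is closer than the other clusters of its arm and occludes them. Indeed, the squared distance $1-2\tau+2\tau^2$ from $s$ decreases on $[0,h]$ and is at least $(1-\tau)^2$, while $\alpha\sqrt2(h-\tau)\le(1-\tau)/\sqrt2$.
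\item Seen from $s$, neither base occludes the other, since they are $1/\alpha$ apart and less than $1$ from $s$. Seen from one base, the other does not occlude $s$, since both are equally far from $s$.
\item Any two points of one arm are less than $H$ apart. Each is more than $H$ from $s$ and from the opposite base. Here $q$ counts as a point of the right arm.
\item The distance $\delta$ between consecutive clusters of either arm satisfies $(1+\gamma)\delta<H$.
\end{enumerate}

\paragraph{The order.}
We require that $k$ points of each base arrive before any point of the other clusters. For $2\le j<m$, we require that $k$ points of $X_j$ arrive before any point of $X_{j+1}$, and likewise for $Y$. Each of these $2m-2$ requirements says that the first $k$ points of a union $U\cup W$ lie in $U$, where $|U|\ge g|W|$. For the bases this size condition holds because the other clusters have at most $4g^{m-2}$ points in total and each base has at least $g^m/4$. Each requirement fails with probability at most $k/g$, so all hold with probability at least $9/10$. Assume that they do. The nonempty clusters of each arm then always form an initial segment.

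\paragraph{The invariant.}
After every insertion:
\begin{enumerate}[label=(I\arabic*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item $\nout{s}$ consists of one point from each nonempty base;
\item every edge between the arms joins the two bases;
\item every inserted point of a cluster, other than the lowest, has an edge to a lower point and an edge from a lower point;
\item consecutive nonempty clusters of an arm are joined by an edge in each direction.
\end{enumerate}
By (I3), each cluster induces a strongly connected graph, and by (I4) so does each arm. We check the insertion of $p\in X_j$. The right arm is handled in the same way.

\emph{Property (I1).} The first point of a base keeps $s$, and $s$ keeps it, both by (G2). By (G1) and (G2), a later offer to $s$ is discarded, or else it replaces the point from its own base.

\emph{Property (I2).} There is nothing to check while only the bases are involved. After that, $X_{\max(1,j-1)}$ has at least $k$ inserted points. Suppose that a node $z$ of the right arm becomes the closest unexpanded node for the first time. By (I1) and (I2), $z\in Y_1$, so $D(z,p)>H$. By (G3), every discovered node of the left arm has then been expanded, so the whole left arm has been discovered. By (G4), the search terminates. So it expands no node of the right arm, and no new edge between the arms appears.

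\emph{Properties (I3) and (I4), before re-pruning.} We may assume that the left arm is nonempty. Let $b$ be the closest discovered node at termination. It lies in the left arm by (I1) and (G3). Every discovered node closer than $(1+\gamma)D(b,p)$ has been expanded, including $b$. We break ties so that $b$ is the first candidate scanned. Then the edges $(p,b)$ and $(b,p)$ are created.

Suppose that $b\in X_i$ with $i\ne j$. Since $\gamma>0$ and $\eta$ is small, all of $X_i$ has been expanded. If the next cluster in the direction of $X_j$ were nonempty, (I4) would give a discovered node closer than $b$. Hence $X_j$ is empty and $i=j-1$, and the two new edges establish (I4).

Suppose instead that $b\in X_j$. If $b$ is lower than $p$, the new edges give (I3) for $p$. If $p$ is lower than $b$, then $b$ was the lowest point before $p$ arrived. Otherwise $b$ would have an edge to a lower point, which is closer to $p$ because $Q>2$. So the new edges give (I3) for $b$.

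\emph{Re-pruning.} Suppose that a node $u$ of the left arm discards $y$ in favor of $t$, as in~\eqref{eq:prune}.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item If $y$ is lower than $u$ in the same cluster, then $D(u,t)\le D(u,y)$ forces $t$ to be lower than $u$ in that cluster too.
\item If $u$ is lower than $y$ in the same cluster, then $D(u,t)\le D(u,y)$ forces $t$ to be lower than $y$ in that cluster. But then $D(t,y)\ge(1-1/Q)D(u,y)>D(u,y)/\alpha$, so this case cannot occur.
\item If $u$ and $y$ lie in consecutive clusters, then $t$ is within $(\delta+O(\eta))/\alpha$ of $y$. By (I2), $t$ is $s$, lies in $Y_1$ or lies in the left arm. By (G3) and the spacing of the clusters, it lies in the cluster of $y$.
\end{itemize}
So re-pruning preserves (I3) and (I4).

\paragraph{The query.}
Suppose that, in the search for $q$, a node of the left arm becomes the closest unexpanded node for the first time. As in the proof of (I2), it is farther than $H$ from $q$, and the whole right arm has been discovered. The right tip is within $\sqrt2\,\sigma$ of $q$, so the search terminates by the choice of $\sigma$. Hence no node of the left arm is ever expanded, and only $s$, the right arm and $X_1$ can be discovered. Up to $O(\eta)$, the result is at distance at least $\sqrt2(\sigma-\sigma^2)$ from $q$, whereas the left tip is at distance $2\sigma^2$. The ratio exceeds $C$. This proves (a).

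\paragraph{Insertion by CBS.}
For (b), use the same instance with $m=2$, so that each arm consists of its base and its tip. With probability at least $1-8L/n\ge9/10$, both tips arrive after $L$ points of each base. The proof of (I1) is unchanged. In the proof of (I2), the search terminates because it has discovered $L$ points of its own base, all closer than $H$.

When $p$ is inserted into a nonempty base, the closest discovered node $b$ lies in that base. The distances from $p$ within the base are distinct, so $b$ is expanded, and (I3) follows as before. When $p$ is a tip, the search expands the neighbor of $s$ in the base of its arm. So its closest candidate lies in that base, which gives (I4). The arguments for re-pruning and for the query are unchanged. \qed

\end{document}
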